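\documentclass[10pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title[Sharp angle criteria for nonlinear projections]{Sharp angle criteria for projections on convex sets in Hadamard spaces and Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that finitely many closed convex sets in a Hadamard space have a common point if they meet in pairs and the cosine matrix of their angles is positive definite. Under this condition, which is optimal, products of the projections converge uniformly in any order, and we determine the exact worst-case contraction of every product. The same matrix condition is shown to suffice for Bregman projections and for norm-one projections in smooth $p$-uniformly convex Banach spaces.
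\end{abstract}

\maketitle

\section{Introduction}

Given closed convex sets $Y_1,\dots,Y_n$ with nearest point projections $P_1,\dots,P_n$, the method of alternating projections looks for a point of $Y=Y_1\cap\dots\cap Y_n$ by applying the projections in some order, or by iterating an average of them. For subspaces of a Hilbert space, cyclic products converge strongly \cite{Halperin}. Strong convergence can fail for two convex sets \cite{Hundal}, and for three subspaces when the order is arbitrary \cite{KM}.

Rates of convergence are usually expressed through angles. For two subspaces, the Friedrichs angle gives the exact rate \cite{KW}. For more sets, the standard estimates involve either the angle between one set and the intersection of several others \cite{KW,DH}, or a constant attached to the whole $n$-tuple \cite{BB,BGM,RZ,Fes}. Regularity assumptions of this kind are also used in CAT(0) spaces \cite{BSS} and for Bregman projections \cite{BM}. Such constants presuppose that $Y\neq\emptyset$, and they are often as hard to bound as the rate itself.

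Criteria that involve only pairs come from the study of property (T). Improving on \cite{DJ,EJ}, Kassabov \cite{Kas} found the optimal one for subspaces of a Hilbert space. Let $C=(c_{ij})$ have zero diagonal, with $c_{ij}$ bounding the cosine of the angle between $Y_i$ and $Y_j$. If the \emph{cosine matrix} $A=I-C$ is positive definite, then the distance to $Y$ is controlled by the distances to the $Y_i$. Oppenheim \cite{ORobust,Opp} took pairwise criteria beyond Hilbert spaces. He defined an angle between linear projections in a Banach space and proved uniform convergence when the norms are close to $1$ and the cosines are small. His thresholds are more restrictive than Kassabov's. For products, they depend on the quasi-period or on the law of the random order, and a consistency assumption is needed.

We prove that Kassabov's condition remains the right one when neither the sets nor the space are linear. Suppose that $Y_1,\dots,Y_n$ are closed convex subsets of a Hadamard space that meet in pairs, and that $A$ is positive definite. Let $R_1,\dots,R_n$ be the orthogonal projections on hyperplanes of $\mathbb R^n$ whose unit normals have Gram matrix $A$. Then $Y\ne\emptyset$, and for every $x$ and every sequence of indices
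$$d(P_{i_m}\cdots P_{i_1}x,Y)\le\Vert R_{i_m}\cdots R_{i_1}\Vert\, d(x,Y).$$
The new points are the following.
\begin{itemize}
\item The existence of a common point is a conclusion. Theorem \ref{helly} is a Helly type theorem with no assumption on the dimension and with a sharp distance bound. It yields a fixed point theorem and a nonlinear Poincar\'e inequality (Corollaries \ref{fixed} and \ref{poincare}).
\item One condition serves for averaged projections and for all orders of multiplication, and it cannot be weakened. The constant in the displayed inequality is optimal for each product separately (Theorem \ref{product}). As far as we know, this is new even for subspaces of a Hilbert space.
\item The threshold needs no geometry beyond a Pythagorean inequality (Theorem \ref{abstract}). It therefore also applies in Banach spaces, to nonlinear and to linear projections (Theorem \ref{banach}).
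\end{itemize}
For orthogonal projections our angle is that of \cite{Opp}. In other Banach spaces the two notions differ, and we do not treat linear projections of norm greater than $1$. The exact rates are proved only in Hadamard spaces.

\section{Angle between projections on convex sets - definition and existence of a common point}

Let $X$ be a Hadamard space, that is, a complete CAT(0) space. We use the following facts from \cite[II.1--II.3]{BH}. If $Z\subseteq X$ is nonempty, closed and convex, then $d(\cdot,Z)$ is convex along geodesics. The nearest point projection $P_Z$ is $1$-Lipschitz and is constant on the segment $[x,P_Zx]$. Moreover,
\begin{equation}\label{pyth}
d(P_Zx,z)^2+d(x,Z)^2\le d(x,z)^2\qquad(z\in Z).
\end{equation}
The Alexandrov angle at $x$ is denoted by $\angle_x$. For nonempty closed convex sets $Y_1,\dots,Y_n$ we write $P_i=P_{Y_i}$, $q_i(x)=d(x,Y_i)$ and $Y_{ij}=Y_i\cap Y_j$.

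\begin{definition}[Angle between projections]\label{angle}
Assume that $Y_{12}\neq\emptyset$. Then $\cos(\angle(P_1,P_2))$ is the least $c\ge0$ such that for every $x\in X$
$$d(P_2P_1x,Y_{12})\le c\,d(x,Y_{12})\quad\text{and}\quad d(P_1P_2x,Y_{12})\le c\,d(x,Y_{12}).$$
\end{definition}

\begin{remark}
For subspaces of a Hilbert space this number is $\Vert P_2P_1-P_{Y_{12}}\Vert$, the cosine of the Friedrichs angle.
\end{remark}

\begin{remark}\label{sine}
By \eqref{pyth}, we have $\cos(\angle(P_1,P_2))\le c$ whenever
$$d(y,Y_j)^2\ge(1-c^2)\,d(y,Y_{12})^2\qquad\text{for all }y\in Y_i,\ \{i,j\}=\{1,2\}.$$
\end{remark}

Throughout, $C=(c_{ij})$ is a symmetric $n\times n$ matrix with $c_{ii}=0$ and $0\le c_{ij}<1$, its spectral radius is $\rho$, and $A=I-C$. The matrix $A$ is positive definite exactly when $\rho<1$. In that case $A^{-1}=\sum_{k\ge0}C^k$ has nonnegative entries.

\begin{theorem}\label{helly}
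Let $Y_1,\dots,Y_n$ be closed convex subsets of a Hadamard space. Assume that $Y_{ij}\ne\emptyset$ and $\cos(\angle(P_i,P_j))\le c_{ij}$ for all $i\neq j$, and that $A$ is positive definite. Then $Y=\bigcap_iY_i$ is nonempty, and for every $x$
\begin{equation}\label{error}
d(x,Y)^2\le\sum_{i,j}(A^{-1})_{ij}\,d(x,Y_i)\,d(x,Y_j)\le\frac1{1-\rho}\sum_id(x,Y_i)^2.
\end{equation}
\end{theorem}

\begin{remark}\label{optimal}
The condition on $A$ is optimal. Suppose that $\rho\ge1$, and take unit vectors $e_i$ in a Euclidean space with Gram matrix $I-C/\rho$. A Perron vector $z\ge0$ of $C$ satisfies $\sum z_ie_i=0$, so the half-spaces $\{x:\langle x,e_i\rangle\le-1\}$ have no common point. They meet in pairs, with cosines at most $c_{ij}/\rho$ by Remark \ref{sine}.

For $n=3$ the condition says that the three angles add up to more than $\pi$. The existence of a common point is then in the spirit of the classical argument for triangles of groups \cite{Sta}.
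\end{remark}

The proof compares $X$ with a Euclidean model. Assume that $A$ is positive definite, and let $e_1,\dots,e_n$ be a basis of $\mathbb R^n$ with Gram matrix $A$. For $\xi\in\mathbb R^n$ put
$$\xi[j]=\langle\xi,e_j\rangle,\qquad R_i\xi=\xi-\xi[i]e_i.$$
Thus $R_i$ is the orthogonal projection on $e_i^\perp$, and $\cos(\angle(R_i,R_j))=c_{ij}$. We have
\begin{equation}\label{model}
|\xi|^2=\sum_{i,j}(A^{-1})_{ij}\xi[i]\xi[j],\qquad (R_i\xi)[i]=0,\qquad (R_i\xi)[j]=\xi[j]+c_{ij}\xi[i]\quad(j\ne i).
\end{equation}
Write $\xi\le\xi'$ if $\xi[j]\le\xi'[j]$ for all $j$. By \eqref{model}, each $R_i$ preserves this order, and $0\le\xi\le\xi'$ implies $|\xi|\le|\xi'|$.

For $x\in X$, let $\xi(x)\in\mathbb R^n$ be the vector with $\xi(x)[j]=q_j(x)$ for all $j$. The first inequality in \eqref{error} reads $d(x,Y)\le|\xi(x)|$. In the model it is an equality at every point $\xi\ge0$.

We need three lemmas. The first uses the standard argument for chaotic relaxation \cite{CM}.

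\begin{lemma}\label{round}
If every index occurs among $i_1,\dots,i_m$, then $\Vert R_{i_m}\cdots R_{i_1}\Vert\le\rho$.
\end{lemma}

\begin{proof}
In the basis $(e_j)$, the map $R_i$ replaces the coefficient $y_i$ by $(Cy)_i$ and keeps the others. Its matrix in this basis is therefore nonnegative. Fix $\rho<\rho'<1$ and let $z=(\rho'I-C)^{-1}(1,\dots,1)^T$. Then $z$ has positive entries and $Cz\le\rho'z$ entrywise.

Apply the matrices successively to $z$. The $j$-th coefficient never exceeds $z_j$, and it is at most $\rho'z_j$ once $R_j$ has been applied. So $R=R_{i_m}\cdots R_{i_1}$ sends $z$ to a vector that is entrywise at most $\rho'z$. The same holds for $R^*=R_{i_1}\cdots R_{i_m}$. Hence the spectral radius of $R^*R$ is at most $\rho'^2$. Now let $\rho'\to\rho$.
\end{proof}

\begin{lemma}\label{variation}
Let $Z$ be nonempty, closed and convex, let $x\notin Z$, and let $\gamma$ be a unit speed geodesic from $x$ to a point $w\neq x$. The right derivative of $d(\gamma(t),Z)$ at $t=0$ is $-\cos\angle_x(w,P_Zx)$.
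\end{lemma}

\begin{proof}
We have $d(\gamma(t),Z)\le d(\gamma(t),P_Zx)$, with equality at $t=0$. The upper bound thus follows from the first variation formula \cite[II.3.6]{BH}. For the lower bound put $z_t=P_Z\gamma(t)$. The CAT(0) law of cosines gives
$$d(\gamma(t),z_t)\ge d(x,z_t)-t\cos\angle_x(w,z_t)\ge d(x,Z)-t\cos\angle_x(w,z_t).$$
Finally, $z_t\to P_Zx$, and the angle at a fixed vertex is continuous.
\end{proof}

The next lemma turns the angle into an infinitesimal condition that holds at every point outside the two sets. Its second inequality has the form of Dobrushin's estimate for Gibbs measures \cite{Dob}.

\begin{lemma}\label{key}
Assume that $\cos(\angle(P_1,P_2))\le c$. Then
\begin{align}
\cos\angle_x(P_1x,P_2x)&\ge-c&&\text{for all }x\notin Y_1\cup Y_2,\label{normal}\\
q_2(P_1x)&\le q_2(x)+c\,q_1(x)&&\text{for all }x\in X.\label{dob}
\end{align}
\end{lemma}

\begin{proof}
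For $x\notin Y_1\cup Y_2$ put $\kappa(x)=-\cos\angle_x(P_1x,P_2x)$. For $x\notin Y_1$, let $\gamma:[0,q_1(x)]\to X$ be the geodesic from $x$ to $P_1x$, and let $g=q_2\circ\gamma$. The function $g$ is convex. By Lemma \ref{variation}, its right derivative is $\kappa(\gamma(t))$ at every $t<q_1(x)$ with $g(t)>0$. Hence \eqref{normal} implies \eqref{dob}: integrate from the last zero of $g$, or from $0$ if there is none.

Suppose that \eqref{normal} fails. Then for some $k>c$ the set
$$U=\{x\notin Y_1\cup Y_2:\kappa(x)\ge k\}$$
is nonempty. Let $x\in U$. By convexity, the right derivative of $g$ is at least $k$ everywhere. So $\gamma(t)\in U$ for all $t<q_1(x)$, which gives $P_1x\in\overline U$. Also $q_2(P_1x)\ge k\,q_1(x)$. By symmetry and continuity, $P_1$ and $P_2$ map $\overline U$ into itself, and
$$q_2(P_1x)\ge k\,q_1(x),\qquad q_1(P_2x)\ge k\,q_2(x)\qquad(x\in\overline U).$$

Take $x_0\in U$ and consider the alternating sequence $x_1=P_1x_0$, $x_2=P_2x_1$, and so on. The last inequalities and Definition \ref{angle} give, for every $m\ge1$,
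$$k^mq_1(x_0)\le d(x_m,x_{m+1})\le d(x_m,Y_{12})\le c^{m-1}d(x_1,Y_{12}).$$
This is impossible, since $k>c$ and $q_1(x_0)>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{helly}]
By \eqref{model} and \eqref{dob},
\begin{equation}\label{compare}
0\le\xi(P_ix)\le R_i\,\xi(x)\qquad\text{for all }i\text{ and }x.
\end{equation}

\textbf{Step 1:} We find a common point. Let $x_0=x,x_1,x_2,\dots$ be obtained by applying the projections cyclically. By \eqref{compare} and Lemma \ref{round},
$$q_j(x_k)\le|\xi(x_k)|\le\rho^{\lfloor k/n\rfloor}|\xi(x)|\qquad\text{for all }j.$$
Since $d(x_k,x_{k+1})$ is one of the numbers $q_j(x_k)$, the sequence is Cauchy, and its limit lies in $Y$. We also obtain
\begin{equation}\label{crude}
d(x,Y)\le\frac n{1-\rho}|\xi(x)|.
\end{equation}

\textbf{Step 2:} We solve a penalized problem. Fix $x$ and $\varepsilon>0$, and let
$$F(y)=\frac12d(x,y)^2+\frac1{2\varepsilon}\sum_iq_i(y)^2.$$
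This function is continuous and uniformly convex along geodesics, so it has a minimizer $y=y_\varepsilon$. We claim that $\delta=d(x,y)$ is at most $|\xi(x)|$. We may assume that $\delta>0$.

Put $\lambda_i=q_i(y)/\varepsilon$ and $J=\{i:\lambda_i>0\}$. For $i\in J$ let $\theta_i=\angle_y(x,P_iy)$. Convexity of $q_i$ along $[y,x]$ and Lemma \ref{variation} give
\begin{equation}\label{support}
q_i(x)\ge-\delta\cos\theta_i\qquad(i\in J).
\end{equation}
The right derivative of $F$ along any geodesic issuing from $y$ is nonnegative, and the terms with $i\notin J$ do not contribute to it. Along $[y,x]$ this says that $\delta+\sum_{i\in J}\lambda_i\cos\theta_i\le0$. By \eqref{support},
\begin{equation}\label{delta}
\delta^2\le\sum_i\lambda_iq_i(x).
\end{equation}
Along $[y,P_jy]$, where $j\in J$, it says that
$$\sum_{i\in J}\lambda_i\cos\angle_y(P_iy,P_jy)\le-\delta\cos\theta_j.$$
By \eqref{normal} and \eqref{support}, we get $(A\lambda)_j\le q_j(x)$. This also holds for $j\notin J$, because then $(A\lambda)_j\le0$. As $A^{-1}$ has nonnegative entries, $\lambda_i\le\sum_j(A^{-1})_{ij}q_j(x)$ for all $i$. Substituting in \eqref{delta} proves the claim.

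\textbf{Step 3:} We let $\varepsilon\to0$. Since $F(y_\varepsilon)\le F(P_Yx)=\frac12d(x,Y)^2$, we have $q_i(y_\varepsilon)\to0$ for all $i$. By \eqref{crude}, $d(y_\varepsilon,Y)\to0$. Step 2 now gives $d(x,Y)\le|\xi(x)|$. The second inequality in \eqref{error} holds because the least eigenvalue of $A$ is $1-\rho$.
\end{proof}

We give two applications. By a Hadamard manifold we mean a complete simply connected Riemannian manifold of nonpositive curvature, of finite or infinite dimension.

\begin{corollary}\label{fixed}
Let $G$ be a topological group generated by compact subgroups $K_1,\dots,K_n$, such that each $K_{ij}=\overline{\langle K_i,K_j\rangle}$ is compact. Assume that in every orthogonal representation of $K_{ij}$, the Friedrichs cosine between the fixed subspaces of $K_i$ and $K_j$ is at most $c_{ij}$. If $A$ is positive definite, then every continuous isometric action of $G$ on a Hadamard manifold has a fixed point.
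\end{corollary}

\begin{proof}
Let $Y_i$ be the fixed set of $K_i$. It is closed and convex, and $Y_{ij}\neq\emptyset$ because $K_{ij}$ has bounded orbits. Let $y\in Y_i$, let $z=P_{Y_{ij}}y$, and let $V$ be the tangent space at $z$. The group $K_{ij}$ acts orthogonally on $V$. The map $\exp_z$ is an equivariant diffeomorphism with a $1$-Lipschitz inverse \cite[Chapter IX]{Lang}.

The vector $v=\exp_z^{-1}y$ is fixed by $K_i$. It is orthogonal to $V^{K_{ij}}$, since $z$ is the point of $\exp_z(V^{K_{ij}})$ nearest to $y$. Therefore
$$d(y,Y_j)^2\ge\dist(v,V^{K_j})^2\ge(1-c_{ij}^2)|v|^2=(1-c_{ij}^2)\,d(y,Y_{ij})^2.$$
Apply Remark \ref{sine} and Theorem \ref{helly}.
\end{proof}

The assumption of Corollary \ref{fixed} is Kassabov's criterion for property (T). Related fixed point theorems were proved for Steinberg groups by Lavy \cite{Lavy}, and under spectral assumptions on links by Wang \cite{Wang} and Izeki and Nayatani \cite{IN}.

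For the second application, let $\mu$ be a measure of full support on a finite set $\Omega$, and let $\mathcal P_1,\dots,\mathcal P_n$ be partitions of $\Omega$ whose only common coarsening is $\{\Omega\}$. An example is the set of chambers of a finite gallery connected partite complex, partitioned into the panels of each type. Let $\mathcal P_{ij}$ be the finest common coarsening of $\mathcal P_i$ and $\mathcal P_j$. For a partition $\mathcal P$ and a map $f:\Omega\to X$ put
$$\Var_{\mathcal P}(f)=\sum_{S\in\mathcal P}\min_{y\in X}\sum_{\omega\in S}\mu(\omega)\,d(f(\omega),y)^2.$$

\begin{corollary}\label{poincare}
Let $X$ be a Hadamard space. Assume that for all $i\ne j$, every $f:\Omega\to X$ that is constant on the cells of $\mathcal P_i$ satisfies $\Var_{\mathcal P_j}(f)\ge(1-c_{ij}^2)\Var_{\mathcal P_{ij}}(f)$. If $\rho<1$, then every $f:\Omega\to X$ satisfies
$$\Var_{\{\Omega\}}(f)\le\frac1{1-\rho}\sum_i\Var_{\mathcal P_i}(f).$$
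\end{corollary}

\begin{proof}
In the Hadamard space $L^2(\Omega,\mu;X)$, the maps that are constant on the cells of $\mathcal P$ form a closed convex set, whose squared distance from $f$ is $\Var_{\mathcal P}(f)$. Apply Remark \ref{sine} and Theorem \ref{helly}.
\end{proof}

In the example of a complex, the assumption concerns only the links of codimension two. Spectral gaps thus pass from these links to the whole complex with the same constant for every Hadamard target as for $X=\mathbb R$.

\section{Convergence of products of projections and of averaged projections}

Throughout this section we keep the assumptions of Theorem \ref{helly}.

\begin{theorem}\label{product}
For all indices $i_1,\dots,i_m$ and every $x\in X$,
$$d(P_{i_m}\cdots P_{i_1}x,Y)\le\Vert R_{i_m}\cdots R_{i_1}\Vert\,d(x,Y).$$
The constant is attained for $X=\mathbb R^n$ and $Y_i=e_i^\perp$.
\end{theorem}

Iterating \eqref{compare} gives this bound with $|\xi(x)|$ in place of $d(x,Y)$, and $|\xi(x)|$ may be much larger. We avoid this loss by bounding the final error through the lengths of the steps, as is done for a single linear sweep in \cite{XZ}.

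\begin{proof}
Let $R=R_{i_m}\cdots R_{i_1}$ and $r=\Vert R\Vert^2$. Put $x_0=x$, $x_k=P_{i_k}x_{k-1}$, $\xi_k=\xi(x_k)$ and $t_k=q_{i_k}(x_{k-1})$. By \eqref{pyth},
\begin{equation}\label{steps}
\sum_kt_k^2\le d(x_0,Y)^2-d(x_m,Y)^2.
\end{equation}
This settles the case $r=1$, so assume that $r<1$.

\textbf{Step 1:} We construct test vectors. The operator $S=RR^*$ preserves the order and has norm $r$. Hence $\eta=(I-S)^{-1}\xi_m=\sum_{l\ge0}S^l\xi_m$ satisfies $\eta\ge0$. For $0\le k\le m$ define
$$a_k=R_{i_{k+1}}\cdots R_{i_m}\eta,\qquad b_k=R_{i_k}\cdots R_{i_1}R^*\eta,\qquad\zeta_k=a_k-b_k.$$
Then $a_k,b_k\ge0$, $\zeta_0=0$ and $\zeta_m=\xi_m$. Put $u_k=b_{k-1}[i_k]$. Since $a_{k-1}=R_{i_k}a_k$ and $b_k=R_{i_k}b_{k-1}$, we have
$$\zeta_k-\zeta_{k-1}=(a_k[i_k]+u_k)\,e_{i_k},\qquad\zeta_{k-1}[i_k]=-u_k.$$
In particular, every $\zeta_k$ is a combination of the $e_j$ with nonnegative coefficients.

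\textbf{Step 2:} We bound $|\xi_m|$. By Step 1 and \eqref{compare},
$$\langle\zeta_k,\xi_k\rangle\le\langle\zeta_k,R_{i_k}\xi_{k-1}\rangle=\langle\zeta_{k-1},R_{i_k}\xi_{k-1}\rangle=\langle\zeta_{k-1},\xi_{k-1}\rangle+t_ku_k.$$
Summing over $k$ gives $|\xi_m|^2\le\sum_kt_ku_k$. Moreover,
$$\sum_ku_k^2=|b_0|^2-|b_m|^2=\langle(S-S^2)\eta,\eta\rangle=\langle S(I-S)^{-1}\xi_m,\xi_m\rangle\le\frac r{1-r}|\xi_m|^2.$$
By the Cauchy--Schwarz inequality, $(1-r)|\xi_m|^2\le r\sum_kt_k^2$.

\textbf{Step 3:} By Theorem \ref{helly}, $d(x_m,Y)\le|\xi_m|$. Step 2 and \eqref{steps} therefore give
$$(1-r)\,d(x_m,Y)^2\le r\left(d(x_0,Y)^2-d(x_m,Y)^2\right),$$
which is the required inequality. In the model $Y=\{0\}$, so the constant is attained.
\end{proof}

Let $\tau\in\{1,\dots,n\}^{\mathbb N}$. A \emph{round} is an interval of integers on which $\tau$ takes every value. Let $N_\tau(k)$ be the largest number of disjoint rounds in $\{1,\dots,k\}$.

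\begin{corollary}\label{allproducts}
If $\tau$ takes every value infinitely often, then there is a retraction $P_\tau$ of $X$ on $Y$ such that for all $x$ and $k$
$$d(P_{\tau(k)}\cdots P_{\tau(1)}x,\,P_\tau x)\le2\rho^{N_\tau(k)}d(x,Y).$$
\end{corollary}

\begin{proof}
Let $x_k=P_{\tau(k)}\cdots P_{\tau(1)}x$. Theorem \ref{product} and Lemma \ref{round} give $d(x_k,Y)\le\rho^{N_\tau(k)}d(x,Y)$. The projections fix $P_Yx_k$ and are $1$-Lipschitz, so $d(x_l,x_k)\le2d(x_k,Y)$ for $l\ge k$. Hence $(x_k)$ converges to a point of $Y$ at the stated rate.
\end{proof}

If $\tau$ is quasi-periodic with quasi-period $m$, then $N_\tau(k)\ge\lfloor k/m\rfloor$. If the $\tau(k)$ are independent with a common law of full support, then $N_\tau(k)$ almost surely grows linearly. In both cases the convergence is exponential, and the condition on the angles depends neither on $m$ nor on the law.

We turn to averages. Let $\alpha_1,\dots,\alpha_n$ be positive with sum $1$. Let $Tx$ be the barycenter of the points $P_ix$ with weights $\alpha_i$, so that $T=\sum\alpha_iP_i$ in a Hilbert space.

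\begin{theorem}\label{averaged}
Let $r=\Vert\sum_i\alpha_iR_i\Vert$. Then $r\le1-(1-\rho)\min_i\alpha_i$, and for every $x$
$$\sum_i\alpha_i\,d(P_ix,Y)^2\le r\,d(x,Y)^2.$$
Moreover, there is a retraction $T^\infty$ of $X$ on $Y$ such that for all $x$ and $k$
$$d(T^kx,T^\infty x)\le\frac{2r^k}{\sqrt{1-r}}\,d(x,Y).$$
Neither the constant $r$ in the first inequality nor the rate $r^k$ in the second can be improved.
\end{theorem}

\begin{proof}
Let $M=\sum\alpha_iR_i$. This operator is positive semidefinite, and $\langle(I-M)\xi,\xi\rangle=\sum\alpha_i\xi[i]^2$. Since $\sum\xi[i]^2\ge(1-\rho)|\xi|^2$, the bound on $r$ follows. Using Theorem \ref{helly}, we also get
\begin{equation}\label{sandwich}
(1-r)\,d(x,Y)^2\le(1-r)|\xi(x)|^2\le\sum_i\alpha_iq_i(x)^2\le d(x,Y)^2.
\end{equation}
By \eqref{pyth}, $d(P_ix,Y)^2\le d(x,Y)^2-q_i(x)^2$. Averaging over $i$ proves the first inequality.

Jensen's inequality for barycenters \cite{Sturm}, applied to the convex functions $q_j$, and \eqref{compare} give $\xi(Tx)\le M\xi(x)$. Hence
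$$d(T^kx,Y)\le|\xi(T^kx)|\le r^k|\xi(x)|\le\frac{r^k}{\sqrt{1-r}}\,d(x,Y),$$
where the last step uses \eqref{sandwich}. Jensen's inequality also gives $d(Tx,y)\le d(x,y)$ for $y\in Y$, and we conclude as in Corollary \ref{allproducts}. Optimality is seen on a top eigenvector of $M$ in the model.
\end{proof}

\section{Convergence of products of projections in Banach spaces}

Lemma \ref{key} relies on Alexandrov angles, which are not available in a Banach space. We now obtain the same threshold by a different argument, which uses only an analogue of \eqref{pyth}.

\begin{definition}[Pythagorean system]\label{system}
A Pythagorean system consists of a set $\Omega$, maps $P_1,\dots,P_n:\Omega\to\Omega$, and functions $E_i$ and $E_{ij}=E_{ji}$ $(i\neq j)$ from $\Omega$ to $[0,\infty)$, such that
$$E_i(P_ix)=0,\qquad E_{ij}(P_ix)+E_i(x)\le E_{ij}(x).$$
In such a system, $\cos(\angle(P_i,P_j))$ is the least $c\in[0,1]$ such that on all of $\Omega$
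\begin{equation}\label{energyangle}
(1-c^2)E_{ij}\le E_i+E_j+2c\sqrt{E_iE_j}.
\end{equation}
\end{definition}

\begin{remark}
In a Hadamard space, the functions $E_i=d(\cdot,Y_i)^2$ and $E_{ij}=d(\cdot,Y_{ij})^2$ define a Pythagorean system. The two definitions of the angle then agree, by Remark \ref{sine} and the case $n=2$ of Theorem \ref{helly}. In particular, Remark \ref{optimal} shows that the condition in the next theorem is optimal.
\end{remark}

\begin{theorem}\label{abstract}
Consider a Pythagorean system with $\cos(\angle(P_i,P_j))\le c_{ij}$, where $A$ is positive definite. There are $K>0$ and $r<1$, depending only on $C$, with the following property. For every $x_0\in\Omega$ one can choose indices $i_1,i_2,\dots$ such that the points $x_m=P_{i_m}x_{m-1}$ satisfy
$$\max_jE_j(x_m)\le Kr^m\max_jE_j(x_0).$$
\end{theorem}

\begin{proof}
We may assume that $n\ge3$. Indeed, if $n=2$ we add $P_3=\mathrm{id}$, with $E_3=0$, $E_{i3}=E_i$ and $c_{i3}=0$.

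\textbf{Step 1:} We define a potential. Choose $\varepsilon>0$ so small that the matrix $B$ with entries $b_{ii}=0$ and $b_{ij}=c_{ij}+\varepsilon$ has spectral radius $\rho_B<1$. In this proof $e_i$, $R_i$ and the order on $\mathbb R^n$ refer to the model with Gram matrix $I-B$. Put
$$s_{ij}=\sqrt{1-b_{ij}^2},\qquad\theta=\max_{i\neq j}\frac{s_{ij}}{\sqrt{1-c_{ij}^2}}<1,\qquad p_j=\sqrt{E_j}.$$
For $x\in\Omega$ define $\eta_i(x)\in\mathbb R^n$ by
$$\eta_i(x)[i]=0,\qquad\eta_i(x)[j]=s_{ij}\sqrt{E_{ij}(x)-E_i(x)}\quad(j\ne i).$$
By Definition \ref{system}, $0\le\eta_i(P_ix)\le\eta_i(x)$. Inequality \eqref{energyangle} can be written as $(1-c^2)(E_{ij}-E_i)\le(p_j+cp_i)^2$. Hence
\begin{equation}\label{eta}
\eta_i(x)[j]\le\theta\left(p_j(x)+b_{ij}p_i(x)\right).
\end{equation}
The matrix $(I-B)^{-1}$ has nonnegative entries, and its $j$-th diagonal entry is at least $\sum_{l\ge0}b_{ij}^{2l}=s_{ij}^{-2}$ for each $i\ne j$. So for every $i$,
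\begin{equation}\label{gain}
0\le\zeta\le\zeta'\quad\Longrightarrow\quad|\zeta'|^2-|\zeta|^2\ge\sum_{j\ne i}\frac{\zeta'[j]^2-\zeta[j]^2}{s_{ij}^2}.
\end{equation}

\textbf{Step 2:} Let $r=1-(1-\theta^2)\varepsilon^2(1-\rho_B)$. We show that if $E_k(x)=0$, then there is an index $i$ with
\begin{equation}\label{descent}
E_i(x)+|\eta_i(x)|^2\le r\,|\eta_k(x)|^2.
\end{equation}
Write $\eta=\eta_k(x)$ and $p_j=p_j(x)$. By \eqref{eta}, $\eta[j]\le p_j$ for all $j$. Let
$$t=\max_{j\ne k}\frac{p_j-\eta[j]}{b_{jk}},$$
and let $i$ be an index at which the maximum is attained. The vector $\omega=\eta-te_k$ satisfies $\omega[k]=-t$, $\omega[i]=p_i$ and $\omega[j]\ge p_j$ for $j\neq k$. Put $\zeta=R_i\omega$. Since $\eta\perp e_k$,
\begin{equation}\label{zeta}
|\zeta|^2=|\eta|^2+t^2-p_i^2.
\end{equation}

We compare $\zeta$ with $\eta_i(x)$. Both have $i$-th coordinate $0$. For $j\ne i,k$ we have $\zeta[j]\ge p_j+b_{ij}p_i$, and so $\eta_i(x)[j]\le\theta\zeta[j]$ by \eqref{eta}. For the $k$-th coordinate write $b=b_{ik}$, $s=s_{ik}$ and $a=\sqrt{E_{ik}(x)}$. Then
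$$p_i=sa+bt,\qquad\zeta[k]=bp_i-t=s(ba-st),\qquad\eta_i(x)[k]=s\sqrt{a^2-p_i^2}.$$
From $p_i\le a$ we get $st\le s(1-s)a/b\le ba$, so $\zeta[k]\ge0$. The identity $(ba-st)^2+(sa+bt)^2=a^2+t^2$ gives
$$\zeta[k]^2-\eta_i(x)[k]^2=s^2t^2.$$
Thus $0\le\eta_i(x)\le\zeta$, and \eqref{gain} yields
$$|\zeta|^2-|\eta_i(x)|^2\ge t^2+(1-\theta^2)\sum_{j\ne i,k}(p_j+b_{ij}p_i)^2.$$
As $n\ge3$, the last sum is at least $\varepsilon^2\sum_j\eta[j]^2\ge\varepsilon^2(1-\rho_B)|\eta|^2$. When we substitute \eqref{zeta}, the terms $t^2$ cancel and \eqref{descent} follows.

\textbf{Step 3:} We iterate. Take $i_1=1$. Given $x_m$ with $m\ge1$, let $i_{m+1}$ be the index provided by Step 2 for $x=x_m$ and $k=i_m$. The numbers $V_m=|\eta_{i_m}(x_m)|^2$ satisfy
$$V_{m+1}\le|\eta_{i_{m+1}}(x_m)|^2\le rV_m.$$
By \eqref{eta}, $V_1\le|\eta_1(x_0)|^2\le4n(1-\rho_B)^{-1}\max_jE_j(x_0)$. Finally, $E_{i_m}(x_m)=0$, and for $j\neq i_m$ we have $E_j(x_m)\le E_{i_mj}(x_m)\le V_m$ by \eqref{gain} with $\zeta=0$.
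\end{proof}

Let $X$ now be a smooth real Banach space that is $p$-uniformly convex for some $p\ge2$. This means that for some $\sigma>0$ and all $x,y$
\begin{equation}\label{uc}
2\left\Vert\frac{x+y}2\right\Vert^p+\sigma\Vert x-y\Vert^p\le\Vert x\Vert^p+\Vert y\Vert^p.
\end{equation}
Put $H(x)=\Vert x\Vert^p$ and $D(y,x)=H(y)-H(x)-\langle H'(x),y-x\rangle$. By \eqref{uc} and convexity, $D(y,x)\ge\sigma\Vert x-y\Vert^p$. We consider two kinds of Pythagorean systems on $X$.
\begin{enumerate}
\item[(A)] The sets $Y_i$ are closed and convex and meet in pairs. The point $P_ix$ is the Bregman projection, that is, the minimizer of $D(\cdot,x)$ on $Y_i$. The numbers $E_i(x)$ and $E_{ij}(x)$ are the minima of $D(\cdot,x)$ on $Y_i$ and on $Y_{ij}$. The axioms follow from Bregman's inequality \cite{Bre}: $D(y,P_ix)+D(P_ix,x)\le D(y,x)$ for $y\in Y_i$.
\item[(B)] The maps $P_i$ and $P_{ij}$ are linear projections of norm at most $1$ on subspaces $Y_i$ and $Y_{ij}=Y_i\cap Y_j$, with $P_{ij}P_i=P_{ij}P_j=P_{ij}$. We put $E_i(x)=H(x)-H(P_ix)$ and $E_{ij}(x)=H(x)-H(P_{ij}x)$.
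\end{enumerate}
In both cases
\begin{equation}\label{steplength}
\sigma\Vert x-P_ix\Vert^p\le E_i(x).
\end{equation}
In case (B) this follows from \eqref{uc}, since $\Vert P_ix\Vert\le\Vert(x+P_ix)/2\Vert$.

\begin{theorem}\label{banach}
In case (A) or (B), assume that $\cos(\angle(P_i,P_j))\le c_{ij}$ in the sense of Definition \ref{system}, and that $A$ is positive definite. Then $Y=\bigcap_iY_i$ is nonempty. If $\tau$ takes every value infinitely often, then $P_{\tau(k)}\cdots P_{\tau(1)}$ converges to a retraction on $Y$, uniformly on bounded sets. On each bounded set the error is $O(N_\tau(k)^{-a})$, where $a>0$ and the implied constant do not depend on $\tau$. In case (B), the error in operator norm is exponentially small in $N_\tau(k)$.
\end{theorem}

\begin{proof}
\textbf{Step 1:} Let $I$ be a nonempty set of indices and $Y_I=\bigcap_{i\in I}Y_i$. We show that $Y_I\neq\emptyset$ and that
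\begin{equation}\label{holder}
\dist(x,Y_I)\le K\max_{i\in I}E_i(x)^{1/p}.
\end{equation}
For $|I|=1$ this is \eqref{steplength}. Otherwise, apply Theorem \ref{abstract} to the indices in $I$, starting from $x$. By \eqref{steplength}, the steps of the resulting sequence and its distances to the sets $Y_i$, $i\in I$, decay geometrically. It therefore converges to a point of $Y_I$, and summing the steps gives \eqref{holder}.

\textbf{Step 2:} Fix a bounded set of initial points $x$, and put $x_k=P_{\tau(k)}\cdots P_{\tau(1)}x$. From now on $K$ denotes constants that do not depend on $x$, $\tau$ or $k$. Fix $y\in Y$. At the $k$-th step, $D(y,\cdot)$ in case (A), or $H$ in case (B), decreases by at least $E_{\tau(k)}(x_{k-1})$. So all the $x_k$ lie in a fixed ball, and
\begin{equation}\label{total}
\sum_kE_{\tau(k)}(x_{k-1})\le K.
\end{equation}
Let $g_I(z)=\min_{w\in Y_I}D(w,z)$ in case (A), and $g_I(z)=\dist(z,Y_I)$ in case (B). For $i\in I$, the map $P_i$ does not increase $g_I$. Since $H$ is Lipschitz on bounded sets, \eqref{holder} shows that on our ball
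\begin{equation}\label{gauge}
\max_{i\in I}E_i\le Kg_I,\qquad g_I\le K\max_{i\in I}E_i^{1/p}.
\end{equation}

\textbf{Step 3:} We use an induction on the set of indices already applied, in the manner of \cite{Bau}. Let $N=N_\tau(k)\ge1$. By \eqref{total}, there is a round in $\{1,\dots,k\}$ all of whose terms in \eqref{total} are at most $K/N$. Follow this round, and let $I$ be the set of indices applied in it so far. After its first step $g_I=0$, and repeating an index does not increase $g_I$. When a new index $j$ is about to be applied at a point $z$, \eqref{gauge} gives
$$g_{I\cup\{j\}}(z)\le K\left(N^{-1}+g_I(z)\right)^{1/p}.$$
This happens $n-1$ times. Hence $g=g_{\{1,\dots,n\}}$ satisfies $g(x_k)\le KN^{-1/p^n}$.

Let $w\in Y$ realize $g(x_k)$. Every $x_l$ with $l\ge k$ lies within $(g(x_k)/\sigma)^{1/p}$ of $w$ in case (A), and within $g(x_k)$ of $w$ in case (B). This proves convergence to a point of $Y$ at the stated rate.

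In case (B), it follows that for some $N_0$ every product containing $N_0$ disjoint rounds induces an operator of norm at most $1/2$ on $X/Y$. The error is at most $2\dist(x_k,Y)$, so it decays exponentially in $N_\tau(k)$.
\end{proof}

\end{document}
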